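# Fast Approximation of Undirected Concurrent Flows: The Value in Õ(m + nk²) Time, and Explicit Flows for √n Commodities in n^{2+o(1)} Time

Claude

*Autonomous unpublished manuscript*

## Abstract

The fastest known approximation schemes for the concurrent flow problem with $k\le n$ commodities, in a general network with $n$ nodes and $m$ edges, take about $km$ time. Every commodity pays for its own pass over the edges. We show that in undirected networks that are not too sparse, the commodities can share this cost. The bounds below assume a fixed accuracy $\epsilon>0$ and polynomially bounded integer capacities and demands.

We give a randomized algorithm that writes down a $(1+\epsilon)$-approximate concurrent flow explicitly in $(n^2+kn^{3/2})\,n^{o(1)}$ time. In a dense network this is almost linear for up to $\sqrt n$ commodities. A second randomized algorithm, which does not use fast matrix multiplication, approximates the optimal value within a factor $1+\epsilon$ in $\tilde O(m+nk^2)$ time. This is nearly linear whenever the average degree is at least $k^2$.

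We also show that polylogarithmically many sparse matrix products suffice to find the flow in a factored form that gives fast access to each entry. This last algorithm can be made deterministic at the cost of a factor $n^{o(1)}$.

## 1 Introduction

In a multicommodity flow problem, several commodities compete for the edge capacities of one network. The *concurrent flow problem* asks for the largest fraction of all the demands that can be shipped at once. Equivalently, it asks for the smallest factor $\lambda^*$ such that the demands can be met after every capacity is multiplied by $\lambda^*$. A flow is *$\epsilon$-optimal* if it meets the demands exactly and loads no edge beyond $(1+\epsilon)\lambda^*$ times its capacity.

Leighton, Makedon, Plotkin, Stein, Tardos and Tragoudas [17, Theorem 1.1] showed that for fixed $\epsilon$ such a flow can be found in $\tilde O(kmn)$ randomized time, by means of $\tilde O(k)$ single-commodity flow computations. The best bound today is Sherman's $\tilde O(km/\epsilon)$ [29], which is still the price of $k$ single-commodity flows. In this paper we go below that price.

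Throughout, the network is undirected, with $n$ nodes, $m$ edges and $k\le n$ commodities. A commodity may have many sources and sinks. Any list of source-sink pairs takes this form once the pairs with a common source are merged, and flows are then reported per source. Capacities and demands are integers of size $n^{O(1)}$, and $n^{-O(1)}\le\epsilon\le1$. The notation $\tilde O$ hides powers of $\log n$. Our randomized algorithms succeed with probability $1-O(1/n)$.

**Theorem 1.1** A randomized algorithm lists the nonzero entries of an $\epsilon$-optimal flow in $\epsilon^{-5}(n^2+kn^{3/2})\,n^{o(1)}$ time.

For $m=\Theta(n^2)$, $k=\sqrt n$ and fixed $\epsilon$, the time drops from $\tilde O(n^{5/2})$ to $n^{2+o(1)}$. Routing $\sqrt n$ commodities through a dense network therefore costs little more than reading the network. The proof uses a recent bound on rectangular matrix multiplication [30].

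To approximate $\lambda^*$ itself we need neither fast matrix multiplication nor such high density.

**Theorem 1.2** In $\tilde O(m+\epsilon^{-4}nk^2)$ time, a randomized algorithm finds a number $\underline\lambda$ with $\underline\lambda\le\lambda^*\le(1+\epsilon)\underline\lambda$, and a dual solution of value at least $\underline\lambda$. It also builds a data structure that approximates one fixed $\epsilon$-optimal flow. Given an edge of capacity $u$, the structure reports the $k$ flow values on that edge in $\tilde O(\epsilon^{-2}k)$ time, with total error at most $\epsilon\lambda^*u$.

Thus one can decide in nearly linear time whether $\sqrt{m/n}$ commodities can be routed, up to a factor $1+\epsilon$ in the capacities.

Theorem 1.1 rests on a general reduction. Let $M=M(n,m,k)\ge m+nk$ bound the deterministic time of each of the following two operations, on nonnegative integers of size $n^{O(1)}$:

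- multiplying an $n\times n$ matrix with at most $m$ nonzero entries by an $n\times k$ matrix;
- computing $m$ prescribed entries of the product of an $n\times k$ matrix and a $k\times n$ matrix.

**Theorem 1.3** In $\tilde O(\epsilon^{-3}M)$ time, a randomized algorithm finds an $\epsilon$-optimal flow in a factored form. From this form, the flow of any one commodity on any one edge can be computed exactly in $\tilde O(\epsilon^{-3})$ time. A deterministic algorithm achieves the same with both bounds multiplied by $n^{o(1)}$.

The obvious bound $M=O(km)$ gives back the known running time for fixed $\epsilon$. The bounds quoted in Theorem 2.1 give the following.

**Corollary 1.4** For fixed $\epsilon$, a factored $\epsilon$-optimal flow can be found deterministically in $n^{1+\sigma+1/(4\sigma)+o(1)}$ time if $k\le n^\sigma$ for a constant $\sigma\in[1/2,1]$. It can be found in $O(n^{1.9998})$ time if $k\le\sqrt n$ and $m\le n^{3/2}$.

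When $k=\sqrt n$ and $m=n^{3/2}$, the last bound is polynomially smaller than both $km$ and $n^2$.

After [17], Radzik [25] obtained $\tilde O(kmn)$ time deterministically for fixed $\epsilon$. For large numbers of source-sink pairs, Karakostas [15] and Mądry [20] obtained about $m^2$ and $mn$ time, respectively, plus terms that depend on the number of pairs and the form of the output. Kelner, Lee, Orecchia and Sidford [16] gave a $k^2m^{1+o(1)}$ bound, which Sherman improved as described above. Chen, Graur and Sidford [8] achieved $km^{1+o(1)}/\epsilon$ in directed networks. Fast matrix multiplication is used in the high-accuracy algorithm of van den Brand and Zhang [7], whose running time exceeds $km$.

Two recent papers avoid the product $km$ under other restrictions. Haeupler, Hershkowitz, Li, Roeyskoe and Saranurak [13] come close to linear time, but lose a large constant factor in the congestion. Li and Saranurak [18] obtain a $(1+\epsilon)$-approximation on expanders in $(m+\epsilon^{-3}k^3D)n^{o(1)}$ time, where $D$ is the total demand.

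Our algorithms maintain a price for every node and commodity. Each edge divides its capacity among the commodities according to their price differences. Capacities therefore always hold, and conservation is enforced gradually, as in the method of Awerbuch and Leighton [4]. From Sherman [28] we take the use of a small family of cuts to measure unmet demand, and the way that leftover demand is rerouted. Entropy smoothing scaled by dual weights appears in [29], and our weights grow in the spirit of Ene and Vladu [11].

The resulting procedure needs few iterations, and it never looks at the $km$ entries of a flow. It needs only the net flow across each cut of the family, which we compute in two ways.

The first way samples edges in the manner of Benczúr and Karger [5]. Jambulapati, Lee, Liu and Sidford [14] proved a theorem on sums of norms which implies that $\tilde O(nk/\epsilon^2)$ reweighted edges can preserve the dual objective. Their construction evaluates every term, which here would take $km$ time.

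The second way uses the fact that exponentials of price differences factor, as they do in Sinkhorn's method [9]. Rectangular products have served a similar purpose for distances from many sources [10, 26]. To make the factored flow explicit, we combine additive hashing, familiar from reductions for 3SUM [22], with random isolation of witnesses [27].

Our results do not cover directed networks, and they give no improvement when $m=O(n)$. Their dependence on $\epsilon$ is worse than that of [29].

We work on a RAM with $O(\log n)$-bit words, and longer numbers are charged by their length. Section 4 analyzes the procedure, assuming that net flows can be estimated. Section 5 supplies the estimates, and Section 6 produces explicit flows.

## 2 Preliminaries and Definitions

Let $G=(V,E)$ be connected, without loops or parallel edges, and with capacities $1\le u(e)\le U$. Each edge is given an arbitrary orientation $vw$. For $S\subseteq V$, let $\Gamma(S)$ be the set of edges with exactly one end in $S$.

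A *demand* is a map $d:V\to\mathbf R^k$ with $\sum_v d(v)=0$. Its coordinate $d_i(v)$ is the net amount of commodity $i$ that must leave $v$. We write $d(S)=\sum_{v\in S}d(v)$. The input demand is called $b$, and we assume $b\ne0$.

A *flow* is a map $f:E\to\mathbf R^k$, where signs give directions. Its net outflow and its congestion are
$$\partial f(v)=\sum_{vw\in E}f(vw)-\sum_{wv\in E}f(wv),\qquad \operatorname{cong}(f)=\max_e\frac{\|f(e)\|_1}{u(e)}.$$
Let $\lambda^*(d)$ be the least congestion of a flow with $\partial f=d$, so that $\lambda^*=\lambda^*(b)$.

A dual solution is a *price function* $p:V\to\mathbf R^k$. Put
$$\nabla p(vw)=p(v)-p(w),\qquad N(p)=\sum_e u(e)\|\nabla p(e)\|_\infty,\qquad \langle p,d\rangle=\sum_v\langle p(v),d(v)\rangle .$$
Every flow satisfies $\langle p,\partial f\rangle=\sum_e\langle\nabla p(e),f(e)\rangle$. Hence
$$\langle p,d\rangle\le\lambda^*(d)\,N(p).\tag{1}$$
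If $N(p)>0$, the *value* of $p$ is $\langle p,b\rangle/N(p)$. By (1), it is a lower bound on $\lambda^*$.

We use the following results on matrix products.

**Theorem 2.1**

(a) (Uznański [30, Corollary 1.2], extending [21].) For fixed $\sigma\in[1/2,1]$, a matrix product whose three dimensions are $n$, $n$ and $n^\sigma$, in any order, takes $n^{1+\sigma+1/(4\sigma)+o(1)}$ operations over the rationals. For $\sigma=1/2$ this is $n^{2+o(1)}$.

(b) (Alman, Nogler and Vassilevska Williams [2, Corollary 1.2 and Section 7.3].) If $k\le\sqrt n$ and $m\le n^{3/2}$, both operations in the definition of $M$ take $\tilde O(n^{1.9997334})$ deterministic time.

The algorithms in (a) apply a fixed bilinear identity recursively to depth $O(\log n)$. Once its denominators are cleared, they need only $O(\log n)$-bit integers on inputs of size $n^{O(1)}$. So the bounds in (a) are also bounds on time.

## 3 Relaxed Conservation Conditions

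We shall allow a flow to miss its demands slightly. This section gives a condition under which the remainder can be routed cheaply.

A *cut family* is a laminar family $\mathcal C$ of nonempty proper subsets of $V$ that contains all singletons. It has at most $2n$ members. For $S\in\mathcal C$, let $c_S$ be the least power of two that is at least $u(\Gamma(S))$. Define
$$\|d\|_{\mathcal C}=\max_{S\in\mathcal C}\frac{\|d(S)\|_1}{c_S}.$$
Only edges of $\Gamma(S)$ contribute to $\partial f(S)$. Therefore
$$\|\partial f\|_{\mathcal C}\le\operatorname{cong}(f),\qquad\text{and so}\qquad\|d\|_{\mathcal C}\le\lambda^*(d).\tag{2}$$
The family has *quality* $\alpha$ if $\lambda^*(d)\le\alpha\|d\|_{\mathcal C}$ for every demand $d$.

Good families come from *tree cut sparsifiers*. A tree cut sparsifier of quality $\beta$ is a capacitated tree whose nodes include $V$, with the following property. For every $A\subseteq V$, the minimum tree cut separating $A$ from $V\setminus A$ has capacity between $u(\Gamma(A))$ and $\beta u(\Gamma(A))$.

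Such a tree can be found with $\beta=\log^{O(1)}n$ in $\tilde O(m)$ time, with high probability [24, 23]; see also [1]. It can be found deterministically with $\beta=n^{o(1)}$ in $m^{1+o(1)}$ time [6, Theorem 1.5 and Section 4].

We also need the flow-cut theorem of [19, 3]. It states that if every cut separates source-sink demand at most $\nu$ times its capacity, then all the pairs can be routed with congestion $O(\nu\log n)$.

**Lemma 3.1** A cut family of quality $\log^{O(1)}n$ can be found in $\tilde O(m)$ randomized time. One of quality $n^{o(1)}$ can be found in $m^{1+o(1)}$ deterministic time.

**Proof:** Root a tree cut sparsifier. Each tree edge determines the set $S$ of nodes of $V$ below it, and has capacity at least $u(\Gamma(S))$. Let $\mathcal C$ consist of the singletons and the nonempty proper sets that arise in this way.

Let $\nu=\|d\|_{\mathcal C}$. Route each commodity of $d$ in the tree, and decompose its flow into paths from sources to sinks. The tree edge above $S$ carries $\|d(S)\|_1\le2\nu u(\Gamma(S))$ units in all, so the tree has congestion at most $2\nu$. Hence the paths whose ends are separated by a set $A$ have total value at most $2\nu\beta u(\Gamma(A))$. By the flow-cut theorem, the pairs of path ends can be routed in $G$ with congestion $O(\nu\beta\log n)$. Adding up the flows that belong to each commodity routes $d$. ∎

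We store $\mathcal C$ as a tree with root $V$ and the singletons as leaves. An upward pass computes all the sums $d(S)$. A downward pass computes, for all $v$, a sum over the sets that contain $v$.

Let $S(vw)$ be the least common ancestor of $\{v\}$ and $\{w\}$. The sets with $vw\in\Gamma(S)$ are those on the tree path between these two leaves, other than $S(vw)$. After a downward pass, a sum of numbers over these sets takes $\tilde O(1)$ time per edge. Similarly, we find all the $u(\Gamma(S))$ in $\tilde O(m)$ time by placing $u(vw)$ at both leaves and $-2u(vw)$ at $S(vw)$, and summing upward.

## 4 Solving Concurrent Flows

Fix a cut family of quality $\alpha$. Let $\delta$ be the largest power of $1/2$ with $\delta\le\epsilon/(100\alpha)$. Put $L=\lceil\ln 2k\rceil$, let $Q$ be the least power of two with $Q\ge16L\log_2(8n)$, and put $T=Q/\delta^2$.

Section 4.1 describes how prices determine a flow. Section 4.2 gives a procedure REPRICE that either nearly routes a demand or proves it infeasible. Section 4.3 solves the concurrent flow problem with $O(\log n)$ calls to this procedure.

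### 4.1 Turning Prices into a Flow

For $\tau>0$ and $x\in\mathbf R^k$, define
$$\mu_\tau(x)=\tau\ln\sum_{i=1}^k\left(e^{x_i/\tau}+e^{-x_i/\tau}\right),\qquad g_\tau(x)_i=\frac{e^{x_i/\tau}-e^{-x_i/\tau}}{\sum_j\left(e^{x_j/\tau}+e^{-x_j/\tau}\right)}.$$
Then $g_\tau$ is the gradient of $\mu_\tau$. Also $\|g_\tau(x)\|_1\le1$, $\mu_\tau(x)\ge\|x\|_\infty$, and $\mu_\tau(0)\le L\tau$.

**Lemma 4.1** For $\tau'\ge\tau$ and $x,z\in\mathbf R^k$,
$$\mu_{\tau'}(x)\le\mu_\tau(x)+L(\tau'-\tau),\qquad \mu_\tau(x+z)\le\mu_\tau(x)+\langle g_\tau(x),z\rangle+\frac{\|z\|_\infty^2}{2\tau}.$$

**Proof:** Consider the distribution on the $2k$ pairs $(i,\pm)$ with probabilities proportional to $e^{\pm x_i/\tau}$. The derivative of $\mu_\tau(x)$ with respect to $\tau$ is the entropy of this distribution, which is at most $\ln2k$. The second derivative in direction $z$ is $1/\tau$ times the variance of $\pm z_i$. This is at most $\|z\|_\infty^2/\tau$ at every $x$. ∎

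A *state* consists of a vector $y_S\in\mathbf R^k$ and a number $q_S\ge0$ for every $S\in\mathcal C$. It determines weights, prices and lengths:
$$W_S=2^{\lfloor q_S/(16L)\rfloor},\qquad p(v)=\sum_{S\ni v}\frac{y_S}{c_S},\qquad \ell(e)=\sum_{S:\,e\in\Gamma(S)}\frac{W_S}{c_S}.$$
Write $W=\sum_SW_S$. Let $\tau(e)$ be the least number $2^j$, with $j\in\mathbf Z$, that is at least $\ell(e)$. The *trial flow* of the state is
$$f(e)=u(e)\,g_{\tau(e)}(\nabla p(e)).$$
Its congestion is at most 1. Since $\tau(e)\le2\ell(e)$ and $u(\Gamma(S))\le c_S$, we have
$$\sum_eu(e)\tau(e)\le2W.\tag{3}$$

### 4.2 Adjusting the Prices

Procedure REPRICE (Figure 1) takes a demand $d$ with $\|d\|_{\mathcal C}\le1$. If too little of a commodity leaves a set, the price of that commodity rises inside the set. If too much leaves, the price falls. A set whose error stays large gains weight, so its prices move faster. The symbols $W_S$, $W$ and $p$ always refer to the current state, and signs are taken coordinatewise.

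> **REPRICE**$(d)$
>
> Set $y_S\leftarrow0$ and $q_S\leftarrow0$ for all $S\in\mathcal C$.
>
> **For** $t=1,\dots,T$:
>
> 1. Let $f^t$ denote the current trial flow, and let $r_S=(d-\partial f^t)(S)/c_S$. Obtain estimates $\tilde r_S$ with $\|\tilde r_S-r_S\|_1\le\delta$ for all $S$.
> 2. For each $S$, let $\rho_S$ be $\max\{0,\|\tilde r_S\|_1-\delta\}$, rounded down to a multiple of $\delta$.
> 3. For each $S$, set $y_S\leftarrow y_S+W_S\rho_S\operatorname{sign}(\tilde r_S)$.
> 4. For each $S$, set $q_S\leftarrow q_S+\rho_S^2$.
> 5. **If** $W>2|\mathcal C|$, **reject** and return $p$.
>
> **Accept**, and return the states that define $f^1,\dots,f^T$.

Figure 1: Procedure REPRICE

The trial flows are never written down. Only the estimates in Step 1 are needed. By (2) we have $\|r_S\|_1\le2$, and Step 2 gives
$$\rho_S\le2,\qquad\|r_S\|_1\le\rho_S+3\delta,\qquad\rho_S\langle\operatorname{sign}(\tilde r_S),r_S\rangle\ge\rho_S^2.\tag{4}$$
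For the last inequality, note that the inner product is at least $\|\tilde r_S\|_1-\delta$.

We follow the progress of the procedure with the potential
$$\Phi=\langle p,d\rangle-\sum_eu(e)\,\mu_{\tau(e)}(\nabla p(e))+L\sum_eu(e)\tau(e).$$
Initially $p=0$, and so $\Phi\ge0$.

**Lemma 4.2** An iteration increases $\Phi$ by at least $\frac12\sum_SW_S\rho_S^2$, where the weights are those at the start of the iteration.

**Proof:** Let $z$ be the change in $p$ caused by Step 3. By Lemma 4.1, this step increases $\Phi$ by at least
$$\langle z,d-\partial f^t\rangle-\sum_e\frac{u(e)\|\nabla z(e)\|_\infty^2}{2\tau(e)}.$$
The first term equals $\sum_SW_S\rho_S\langle\operatorname{sign}(\tilde r_S),r_S\rangle$, which is at least $\sum_SW_S\rho_S^2$ by (4). For the second term, the Cauchy–Schwarz inequality gives
$$\|\nabla z(e)\|_\infty^2\le\Bigg(\sum_{S:\,e\in\Gamma(S)}\frac{W_S\rho_S}{c_S}\Bigg)^2\le\ell(e)\sum_{S:\,e\in\Gamma(S)}\frac{W_S\rho_S^2}{c_S}.$$
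Since $\ell(e)\le\tau(e)$ and $u(\Gamma(S))\le c_S$, the second term is at most $\frac12\sum_SW_S\rho_S^2$.

Step 4 leaves $p$ unchanged and can only raise the numbers $\tau(e)$. By the first inequality of Lemma 4.1, this does not decrease $\Phi$. ∎

**Theorem 4.3** Let $\|d\|_{\mathcal C}\le1$.

(a) If REPRICE rejects, then $\langle p,d\rangle>N(p)>0$, and so $\lambda^*(d)>1$.

(b) If it accepts, the flow $\bar f=\frac1T\sum_tf^t$ has congestion at most 1, and $\|d-\partial\bar f\|_{\mathcal C}\le4\delta$.

(c) At the start of every iteration, $W\le4n$ and $\|y_S\|_\infty\le W_SQ/\delta$ for all $S$.

**Proof:** An iteration adds at most $4\le16L$ to $q_S$, so it at most doubles $W_S$. At any time, the sum of the past terms $W_S\rho_S^2$ is therefore at least
$$\frac12\int_0^{q_S}2^{\lfloor x/(16L)\rfloor}\,dx\ge8L(W_S-1).$$
Lemma 4.2 now gives $\Phi\ge4L(W-|\mathcal C|)$. Using $\mu_\tau(x)\ge\|x\|_\infty$ and (3), we get
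$$\langle p,d\rangle-N(p)\ge\Phi-2LW\ge2L(W-2|\mathcal C|).$$
The right side is positive upon rejection. Together with (1), this proves (a).

As long as the procedure has not rejected, $W_S\le W\le4n$, and hence $q_S\le16L\log_2(8n)\le Q$. The past values of $\rho_S$ have squares summing to $q_S$, and there are at most $T$ of them. Their sum is therefore at most $\sqrt{TQ}=Q/\delta=\delta T$. Weights never decrease, so this proves (c). Averaging the middle inequality of (4) over the $T$ iterations proves (b). ∎

Each $y_S$ has coordinates that are multiples of $\delta$. By (c), the state, the prices and the lengths are dyadic rationals of $O(\log n)$ bits.

### 4.3 Putting It Together

**Lemma 4.4** With $O(\log n)$ calls to REPRICE we can find numbers $\underline\lambda\le\lambda\le(1+\delta)\underline\lambda$, a price function of value at least $\underline\lambda$, and an accepting run on $b/\lambda$. In particular, $\underline\lambda\le\lambda^*$.

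**Proof:** Let $\lambda_j=(1+j\delta)\|b\|_{\mathcal C}$ for $0\le j\le J=\lceil\alpha/\delta\rceil$. Every $b/\lambda_j$ is a legal input.

Let $S$ attain the maximum in $\|b\|_{\mathcal C}$. The prices that equal $\operatorname{sign}(b(S))$ on $S$ and zero elsewhere have value at least $\lambda_0$. At the other end we have $\lambda_J\ge\lambda^*$, so the run on $b/\lambda_J$ accepts by Theorem 4.3(a).

A rejecting run on $b/\lambda_j$ returns prices of value more than $\lambda_j$. Binary search therefore finds an index $j$ with prices of value at least $\lambda_j$ and an accepting run on $b/\lambda_{j+1}$. Take $\underline\lambda=\lambda_j$ and $\lambda=\lambda_{j+1}$. ∎

To meet the demands exactly, we must know exactly what remains to be routed. A *realization* of an accepting run on $d$ is a flow $F$ that satisfies
$$\operatorname{cong}(F)\le1,\qquad\|d-\partial F\|_{\mathcal C}\le9\delta,$$
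together with the exact values of $\partial F$.

**Lemma 4.5** Suppose that accepting runs can be realized. Then $O(\log n)$ calls to REPRICE yield an $\epsilon$-optimal flow. This flow is the sum of $O(\log n)$ scaled realizations and one flow on a spanning tree.

**Proof:** Let $\gamma$ be the power of $1/2$ with $9\alpha\delta\le\gamma<18\alpha\delta$, so that $\gamma<1/2$. Take $\lambda$ from Lemma 4.4, and put $b^0=b$ and $I=\lceil\log_2(mU)\rceil+1$. For $i=0,\dots,I-1$, let $F^i$ realize an accepting run on $b^i/(\gamma^i\lambda)$, and put
$$b^{i+1}=b^i-\gamma^i\lambda\,\partial F^i.$$
Lemma 4.4 supplies the run for $i=0$. Whenever $F^i$ exists,
$$\lambda^*(b^{i+1})\le\alpha\|b^{i+1}\|_{\mathcal C}\le9\alpha\delta\gamma^i\lambda\le\gamma^{i+1}\lambda.$$
So the next input is legal by (2), and the next run accepts by Theorem 4.3(a).

Finally, route $b^I$ on any spanning tree of $G$, using $O(nk)$ additions. A tree edge that cuts off a node set $A$ carries
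$$\|b^I(A)\|_1\le\lambda^*(b^I)\,u(\Gamma(A))\le mU\gamma^I\lambda\le\gamma\lambda,$$
and its capacity is at least 1. The sum of this flow and the flows $\gamma^i\lambda F^i$ routes $b$. Its congestion is at most
$$(1+3\gamma)\lambda\le(1+54\alpha\delta)(1+\delta)\underline\lambda\le(1+\epsilon)\lambda^*.\qquad∎$$

## 5 Implementing One Iteration of REPRICE

Apart from Step 1, an iteration takes $O(nk)$ arithmetic operations. We now give two implementations of Step 1.

### 5.1 Sampling Edges

Define the *importance* of an edge by
$$\theta(e)=u(e)\sum_{S:\,e\in\Gamma(S)}\frac1{c_S}.$$
These numbers do not depend on the state, and we compute them once in $\tilde O(m)$ time. They satisfy
$$\Theta:=\sum_e\theta(e)\le2n,\qquad u(e)\le\theta(e)\,c_S\quad\text{for }e\in\Gamma(S).\tag{5}$$

**Lemma 5.1** Let the entries of $d$ be rationals of $O(\log n)$ bits. For any constant $c$, Step 1 can be carried out in $\tilde O(nk^2/\delta^2)$ time, with failure probability at most $n^{-c}$.

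**Proof:** Draw $s$ edges independently, each time choosing $e$ with probability $\theta(e)/\Theta$. Fix $S$, and put $\chi(vw)=\mathbf 1_S(v)-\mathbf 1_S(w)$. With a drawn edge $e$ associate the vector
$$\xi=\frac{\Theta\,\chi(e)}{\theta(e)\,c_S}\,f^t(e).$$
Its mean is $\partial f^t(S)/c_S$. By (5) we have $\|\xi\|_1\le2n$, and also $\mathbf E\|\xi\|_1\le u(\Gamma(S))/c_S\le1$.

For $z\in\{-1,1\}^k$, the variable $\langle z,\xi\rangle$ thus has variance at most $2n$ and stays within $3n$ of its mean. By Bernstein's inequality, its average over the $s$ draws exceeds its mean by $\delta/2$ with probability at most $\exp(-s\delta^2/(20n))$. The $\ell_1$ norm of a vector is its largest inner product with such a $z$. A union bound over the $2^k$ vectors $z$ and the at most $2n$ sets shows that
$$s=O\big(n(k+\log n)/\delta^2\big)$$
draws give $\ell_1$ error at most $\delta/2$ for every $S$, with the required probability.

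Each draw is a binary search in a table of prefix sums. For a drawn edge, we find $\tau(e)$ as in Section 3. We then evaluate $f^t(e)$ to inverse polynomial accuracy in $\tilde O(k)$ time, after subtracting the largest exponent from all the exponents. With $O(\log n)$ bits, rounding adds at most $\delta/2$ to the error. We add the scaled vector at one end of the edge and subtract it at the other. One upward pass then gives the estimates for all $S$. ∎

**Proof of Theorem 1.2:** Use the randomized family of Lemma 3.1, so that $1/\delta=\tilde O(1/\epsilon)$. Apply Lemma 4.4, drawing fresh samples in every iteration. There are $\tilde O(\delta^{-2})$ iterations in all, so the total time is $\tilde O(m+\epsilon^{-4}nk^2)$.

Let $\bar f$ be the average trial flow of the accepting run on $b/\lambda$. By Theorem 4.3(b), there is a flow $f'$ of congestion at most $4\alpha\delta\lambda$ that routes $b-\lambda\,\partial\bar f$. We do not compute $f'$. The flow $f=\lambda\bar f+f'$ routes $b$ with congestion at most
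$$(1+4\alpha\delta)(1+\delta)\underline\lambda\le(1+\epsilon)\underline\lambda.$$
Hence $\underline\lambda\le\lambda^*\le(1+\epsilon)\underline\lambda$, and $f$ is $\epsilon$-optimal.

The data structure stores the results of the downward passes for the $T$ states. Given $e$, it evaluates $\lambda\bar f(e)$ within $\ell_1$ error $\delta\lambda u(e)$ in $\tilde O(kT)$ time. The answer differs from $f(e)$ by at most $5\alpha\delta\lambda u(e)\le\epsilon\lambda^*u(e)$. ∎

### 5.2 Multiplying Matrices

Sampling does not give exact net outflows, so it does not realize a run. For this we factor the exponentials in the trial flow. Prices can be very large compared with $\tau(e)$, so we first shift them locally.

**Lemma 5.2** At the start of any iteration, the edges can be divided into $O(\log n)$ classes with the following property. Each class has a map $\psi:V\to\mathbf R^k$ such that $\|\psi(v)\|_\infty\le2Q/\delta$ for all $v$, and $\nabla\psi(e)=\nabla p(e)/\tau(e)$ for every edge $e$ of the class. The classes and the maps can be found in $\tilde O(m+nk)$ time.

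**Proof:** Define the depth of $S\in\mathcal C$ by $D(S)=\sum_{S'\in\mathcal C,\,S'\supseteq S}W_{S'}/c_{S'}$, and put $D(V)=0$. For $e=vw$,
$$\ell(e)=D(\{v\})+D(\{w\})-2D(S(e)).$$
Classify $e$ by the number $\tau=\tau(e)$ and by the parity of $\lfloor D(S(e))/\tau\rfloor$. Since $1/(2mU)\le\ell(e)\le4n$, there are $O(\log n)$ classes.

Fix a class. The intervals $[j\tau,(j+2)\tau)$, for $j$ of the given parity, partition the line into bands. For a node $v$, let $S_v$ be the largest member of $\mathcal C\cup\{V\}$ that contains $v$ and whose depth lies in the same band as $D(\{v\})$. Put
$$\psi(v)=\frac1\tau\sum_{S\in\mathcal C:\ v\in S\subsetneq S_v}\frac{y_S}{c_S}.$$
One downward pass computes these vectors. By Theorem 4.3(c),
$$\|\psi(v)\|_\infty\le\frac{Q}{\delta\tau}\big(D(\{v\})-D(S_v)\big)\le\frac{2Q}\delta.$$

Let $e=vw$ belong to the class. The depth of $S(e)$ lies in the first half of a band. The depths of $\{v\}$ and $\{w\}$ exceed it by at most $\ell(e)\le\tau$, so they lie in the same band. Thus $S_v=S_w\supseteq S(e)$. The terms of $p(v)$ and $p(w)$ that $\psi$ omits are therefore the same, and they cancel in the difference. ∎

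**Lemma 5.3** In $\tilde O(M/\delta)$ deterministic time we can find a factored flow $\tilde f^t$ with
$$\operatorname{cong}(\tilde f^t)\le1,\qquad\operatorname{cong}(\tilde f^t-f^t)\le\delta,$$
and compute $\partial\tilde f^t$ exactly. Each entry of $\tilde f^t$ is a dyadic rational of $\tilde O(1/\delta)$ bits, and can be evaluated in $\tilde O(1/\delta)$ time.

**Proof:** We treat each class of Lemma 5.2 separately. For a suitable $B=O(Q/\delta)$, choose $n\times k$ matrices $X$ and $Y$ of positive integers such that $X_{vi}$ and $Y_{vi}$ are within a factor $e^{\delta/16}$ of $2^Be^{\psi_i(v)}$ and $2^Be^{-\psi_i(v)}$, respectively. Only $O(\log(1/\delta))$ leading bits of each entry have to be computed. For each edge $vw$ of the class, compute
$$Z_{vw}=(XY^{\mathsf T})_{vw}+(XY^{\mathsf T})_{wv}.$$
Let $H_{vw}=H_{wv}$ be a number between $(1-\delta/2)u(vw)/Z_{vw}$ and $u(vw)/Z_{vw}$. These numbers can be given a common denominator that is a power of two with $\tilde O(1/\delta)$ bits. All other entries of the $n\times n$ matrix $H$ are zero. On the edges of the class, define
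$$\tilde f^t_i(vw)=H_{vw}\,(X_{vi}Y_{wi}-Y_{vi}X_{wi}).\tag{6}$$
Then $\|\tilde f^t(vw)\|_1\le H_{vw}Z_{vw}\le u(vw)$.

The $2k$ numbers $X_{vi}Y_{wi}/Z_{vw}$ and $Y_{vi}X_{wi}/Z_{vw}$ form a probability vector. Each is within a factor $e^{\delta/4}$ of the corresponding probability in the definition of $g_{\tau(vw)}(\nabla p(vw))$. The two probability vectors are thus at $\ell_1$ distance at most $e^{\delta/4}-1\le\delta/2$. The rounding of $H$ changes the flow by at most a further $\delta u(vw)/2$. This proves the second congestion bound.

Formula (6) changes sign when $v$ and $w$ are exchanged. The contribution of the class to $\partial\tilde f^t_i(v)$ is therefore
$$X_{vi}(HY)_{vi}-Y_{vi}(HX)_{vi}.$$
So a class requires $O(1)$ of the operations that define $M$, on integers of $\tilde O(1/\delta)$ bits. We perform them modulo $\tilde O(1/\delta)$ primes of size $n^{O(1)}$ and apply Chinese remaindering. The conversions take $\tilde O(1/\delta)$ time per entry [12, Chapter 10], and there are $O(m+nk)=O(M)$ entries. ∎

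**Proof of Theorem 1.3:** In Step 1, take $\tilde r_S=(d-\partial\tilde f^t)(S)/c_S$. By (2) and Lemma 5.3, these estimates are valid. If the run accepts, Theorem 4.3(b) shows that $\tilde F=\frac1T\sum_t\tilde f^t$ satisfies
$$\operatorname{cong}(\tilde F)\le1,\qquad\|d-\partial\tilde F\|_{\mathcal C}\le5\delta.\tag{7}$$
We know $\partial\tilde F$ exactly. So $\tilde F$ is a realization, and Lemma 4.5 applies.

The numbers $1/T$, $\lambda$ and $\gamma$ are dyadic rationals of $O(\log n)$ bits. Hence every demand $b^i$ in Lemma 4.5 is dyadic with $\tilde O(1/\delta)$ bits. The total time, once $\mathcal C$ is known, is $\tilde O(TM/\delta)=\tilde O(M/\delta^3)$. An entry of the final flow is a combination of $\tilde O(T)$ terms of the form (6) and one stored entry of the tree flow. It can be evaluated in $\tilde O(\delta^{-3})$ time. Since $1/\delta=O(\alpha/\epsilon)$, the two parts of Lemma 3.1 give the two claims. ∎

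## 6 Finding an Explicit Flow

A factored flow may have $km$ nonzero entries. To prove Theorem 1.1 we keep a random subset of them, chosen so that it can be found without examining the others. Throughout this section we consider one flow $\tilde f=\tilde f^t$ from Lemma 5.3, and we put
$$K=\lceil k/\sqrt n\,\rceil/\delta^2.$$

### 6.1 Thinning the Flow

Call an edge *heavy* if $\theta(e)>1/\sqrt n$, and *light* otherwise. By (5) there are at most $2n^{3/2}$ heavy edges. We keep their flows unchanged, and write them out in $\tilde O(kn^{3/2}/\delta)$ time.

For each class, form the $n\times2k$ matrices $X'=[X\ \ Y]$ and $Y'=[Y\ \ X]$. For a light edge $e=vw$ of the class and $1\le j\le2k$, put
$$\pi_e(j)=H_{vw}X'_{vj}Y'_{wj}/u(e).$$
Then $\sum_j\pi_e(j)\le1$ and $\tilde f_i(e)=u(e)\big(\pi_e(i)-\pi_e(k+i)\big)$.

The *level* of a pair $(e,j)$ is the largest $s\in\{1,2,4,\dots\}$ with $s\le k$ and $sK\pi_e(j)\le1$. If there is no such $s$, the level is 1. For each level $s$, independently choose three uniformly random maps
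$$h_1,h_2:V\to\mathbf Z_s,\qquad h_3:\{1,\dots,2k\}\to\mathbf Z_s.$$
A pair $(vw,j)$ of level $s$ is *selected* if
$$h_3(j)=h_1(v)+h_2(w).\tag{8}$$
This happens with probability $1/s$. The selections are pairwise independent, because for two distinct pairs, one of the two equations involves a random value that is absent from the other.

Put $\hat\pi_e(j)=s\pi_e(j)$ for a selected pair of level $s$, and $\hat\pi_e(j)=0$ otherwise. If $\sum_j\hat\pi_e(j)>1$, *trim* the vector by lowering its entries one after another until the sum is 1. Let $\hat f_i(e)=u(e)\big(\hat\pi_e(i)-\hat\pi_e(k+i)\big)$ on light edges, and let $\hat f=\tilde f$ on heavy edges. Then $\operatorname{cong}(\hat f)\le1$, and the entries of $\hat f$ are still dyadic with $\tilde O(1/\delta)$ bits.

**Lemma 6.1** For every $S\in\mathcal C$, we have $\mathbf E\,\|\partial(\hat f-\tilde f)(S)\|_1\le3\delta c_S$.

**Proof:** Before trimming, $\hat\pi_e(j)$ has mean $\pi_e(j)$ and variance $(s-1)\pi_e(j)^2\le\pi_e(j)/K$. Consider the $2k$ sums $\sum_e\chi(e)u(e)\hat\pi_e(j)$, taken over the light edges, with $\chi$ as in Lemma 5.1. By (5), a light edge of $\Gamma(S)$ has $u(e)\le c_S/\sqrt n$. By pairwise independence, the variances of the $2k$ sums total at most
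$$\frac1K\sum_{e\in\Gamma(S)\text{ light}}u(e)^2\le\frac{c_S^2}{K\sqrt n}\le\frac{\delta^2c_S^2}k.$$
By the Cauchy–Schwarz inequality, their expected absolute deviations total at most $\sqrt2\,\delta c_S$.

For a single edge, $\sum_j\hat\pi_e(j)$ has mean at most 1 and variance at most $1/K\le\delta^2$. Trimming therefore removes at most $\delta$ in expectation. This adds at most $\delta u(\Gamma(S))\le\delta c_S$ to the bound. ∎

### 6.2 Finding the Selected Pairs

**Lemma 6.2** For any constant $c$, all selected pairs can be found in $Kn^{2+o(1)}/\delta$ time, with failure probability at most $n^{-c}$.

**Proof:** Fix a class and a level $s$. If $s>k/2$, then with high probability every bucket $h_3^{-1}(a)$ has $O(\log n)$ members. For each edge, we simply examine the bucket named by (8).

Now suppose that $s\le k/2$. Every pair of level $s$ then has $\pi_e(j)>1/(2sK)$. For a light edge $e$ and $a\in\mathbf Z_s$, the sum of $\min\{s\pi_e(j),1\}$ over $j\in h_3^{-1}(a)$ is a sum of independent variables in $[0,1]$, with mean at most 1. By the Chernoff bound there is a constant $C$ such that, with high probability,
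$$\sum_{j\in h_3^{-1}(a)}\min\{\pi_e(j),1/s\}\le\frac{C\log n}s\qquad\text{for all }e\text{ and }a.\tag{9}$$

In one *round*, we choose a set $R\subseteq\{1,\dots,2k\}$ that contains each index independently with probability $\kappa=1/(4CK\log n)$. For every light edge $vw$ of the class, we compute
$$\sum_{j\in R:\ h_3(j)=h_1(v)+h_2(w)}X'_{vj}Y'_{wj}.\tag{10}$$
For each bit position, we also compute the part of this sum that comes from indices with a 1 in that position. If one index contributes more than half of (10), these sums reveal its binary digits. We thus obtain one candidate per edge, and we check directly whether it has level $s$ and satisfies (8).

Assume (9), and let $(e,j)$ be a selected pair of level $s$. Consider the terms of (9), with $a=h_3(j)$, that come from indices in $R$ other than $j$. Their sum has expectation at most $1/(4sK)$. With probability at least $1/2$ it is at most $1/(2sK)$, and this event is independent of whether $j\in R$. In this event no term was cut off at $1/s$, so the other indices together have less $\pi_e$-mass than $j$. The terms of (10) are proportional to these masses. Hence a round finds $j$ with probability at least $\kappa/2$. After $O(\kappa^{-1}\log n)=\tilde O(K)$ rounds, every selected pair has been found with high probability.

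It remains to compute the sums. For each $(a_1,a_2)\in\mathbf Z_s^2$, the sums (10) with $h_1(v)=a_1$ and $h_2(w)=a_2$ are entries of one matrix product. Its inner index ranges over $R\cap h_3^{-1}(a_1+a_2)$. Put $n'=\lceil n/s\rceil$. With high probability the two outer dimensions are $O(n'\log n)$. The inner dimension has mean $2k\kappa/s\le2\sqrt n/s$, so with high probability it is $O(\sqrt{n'}\log n)$.

By Theorem 2.1(a) and Chinese remaindering, one such product takes $(n')^2n^{o(1)}/\delta$ time. There are $s^2$ products, and $sn'\le2n$ because $s\le k\le n$. The sums for the bit positions are computed in the same way. A round therefore takes $n^{2+o(1)}/\delta$ time. Summing over the rounds, and over the $O(\log^2n)$ combinations of class and level, proves the lemma. ∎

**Proof of Theorem 1.1:** Use the randomized cut family, and run REPRICE as in the proof of Theorem 1.3. Splitting the commodities into groups of $\sqrt n$ and applying Theorem 2.1(a) gives $M\le\lceil k/\sqrt n\,\rceil\,n^{2+o(1)}$.

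To realize an accepting run, thin each of $\tilde f^1,\dots,\tilde f^T$ independently, and let $\hat F=\frac1T\sum_t\hat f^t$. Fix $S$. The $T$ numbers
$$\|\partial(\hat f^t-\tilde f^t)(S)\|_1/c_S$$
are independent and lie in $[0,2]$. By Lemma 6.1, their means are at most $3\delta$. By Hoeffding's inequality, their average exceeds $4\delta$ with probability at most $e^{-T\delta^2/2}=e^{-Q/2}\le n^{-8}$. So with high probability, (7) gives $\|d-\partial\hat F\|_{\mathcal C}\le9\delta$. The flow $\hat F$ has congestion at most 1, and we compute $\partial\hat F$ exactly from its list of entries. It is therefore a realization.

Lemma 4.5 now gives an $\epsilon$-optimal flow as a sum of explicit flows. We thin $\tilde O(T)$ flows in all, and each takes $(Kn^2+kn^{3/2})\,n^{o(1)}/\delta$ time. Since $T=\tilde O(\delta^{-2})$ and $1/\delta=\tilde O(1/\epsilon)$, the total time is $\epsilon^{-5}(n^2+kn^{3/2})\,n^{o(1)}$. ∎
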